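# Finite-Sample Confidence Limits for the First Contribution Ratio with a Normal Leading Score and Arbitrary Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** The noise-reduction (NR) methodology gives a confidence interval for the first contribution ratio of high-dimension, low-sample-size (HDLSS) data. The interval is justified as the dimension grows, under conditions that make the total noise variance consistently estimable. We ask whether its coverage needs those conditions. We assume that the first principal component score is normal and independent of the other scores, which may have any joint distribution with finite variances. We show that the upper limit becomes valid for every dimension, covariance matrix and sample size $n\ge4$ once the noise variance is estimated from the geometric mean of the trailing sample eigenvalues instead of their arithmetic mean. The $\chi^2$ quantile is unchanged, and under the original conditions the two limits are asymptotically equivalent. The elementary symmetric mean of order $k$ works at all confidence levels if and only if $k\ge(n-1)/2$. We also give a cross-data-matrix (CDM) version. No nontrivial lower limit exists in this model. For Gaussian data, we obtain a two-sided finite-sample interval, whose lower end involves a non-explicit constant.

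## 1 Introduction

A principal component analysis usually reports the share of the total variance carried by the first component. In HDLSS data the sample version of this share is misleading, because many small population eigenvalues together inflate every sample eigenvalue. See Hall et al. (2005) and Jung and Marron (2009). Yata and Aoshima (2010, 2012) introduced the CDM and NR methodologies to remove this inflation. The source paper [S] studied both estimators for a fixed sample size and derived an NR confidence interval for the first contribution ratio. That interval, which also appears in Ishii et al. (2016), is the closest earlier result to ours.

Anderson (1963) treated contribution ratios for large Gaussian samples, and Koman (2026) gave a central limit theorem in a spiked model. Anderson (1965) gave finite-sample Gaussian confidence bounds for the eigenvalues themselves. Nakayama (2026) obtained nonasymptotic error bounds for the NR and CDM estimators, which assume independent sub-Gaussian scores and involve the unknown spectrum. Perry et al. (2024) gave exact intervals for a different, data-dependent proportion of explained variance under white Gaussian noise. We know of no earlier finite-sample limit for the population ratio that leaves the noise distribution unrestricted.

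Let $X=[x_1,\dots,x_n]$ have i.i.d. $p$-dimensional columns with mean $\mu$ and covariance matrix $\Sigma\ne O$. We assume $p\ge2$ and $n\ge4$, and put $m=n-1$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $h_s$. Write
$$x_j-\mu=\sum_s\lambda_s^{1/2}z_{sj}h_s,$$
where the scores $z_{1j},\dots,z_{pj}$ are uncorrelated with mean zero and variance one. We call the components $s\ge2$ the noise, and put
$$\rho=\frac{\lambda_1}{\mathrm{tr}(\Sigma)},\qquad \kappa=\sum_{s\ge2}\lambda_s,\qquad \sigma^2=\sum_{s\ge2}\lambda_s^2,\qquad R_j=\sum_{s\ge2}\lambda_sz_{sj}^2 .$$

Let $\overline X$ have all columns equal to the sample mean. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_m$ be the $m$ largest eigenvalues of $S_D=m^{-1}(X-\overline X)^T(X-\overline X)$. The NR estimators of $\kappa$ and $\lambda_1$ are
$$\hat\kappa=\frac{m}{m-1}\sum_{j=2}^m\hat\lambda_j,\qquad \tilde\lambda_1=\hat\lambda_1-\frac{\hat\kappa}{m}.$$
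Let $G$ be the distribution function of $\chi^2_m$. Take $a<b$ with $G(a)=\alpha$ and $G(b)=1-\beta$, where $\alpha,\beta\in(0,1)$. The interval of [S] is
$$[L_1,U_1]=\Big[\frac{m\tilde\lambda_1}{b\hat\kappa+m\tilde\lambda_1},\ \frac{m\tilde\lambda_1}{a\hat\kappa+m\tilde\lambda_1}\Big].\tag{1.1}$$
Suppose that $z_{1j}$ is normal and the scores have bounded fourth moments. Theorem 3.1 of [S] shows that the coverage probability of (1.1) tends to $1-\alpha-\beta$ as $p\to\infty$ under the following conditions:

**(A-i)** $\sigma^2/\lambda_1^2\to0$;

**(A-ii)** $\mathrm{Var}(R_1)/\lambda_1^2\to0$;

**(K)** $\liminf\kappa/\lambda_1>0$.

Here and below, $n$ is fixed in all limits. In [S], the CDM removes (A-ii) from the estimation of $\lambda_1$, but no counterpart of (1.1) is given. The obstacle is $\kappa=E(R_1)$, which without (A-ii) is the mean of an unknown distribution observed only $n$ times.

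We therefore ask whether one can keep the coverage of (1.1) without (A-i), (A-ii), (K) or $p\to\infty$, while losing nothing when they do hold. Our model is the following:

**(N)** $z_{1j}$ is distributed as $N(0,1)$ and is independent of $(z_{2j},\dots,z_{pj})$.

All Gaussian distributions satisfy (N), as do all the distributions simulated in [S]. We require no moments beyond the second.

In Section 2, we answer the question affirmatively for the upper limit and give a CDM version. In Section 3, we show that the answer for the lower limit is negative under (N) and affirmative for Gaussian data. In Section 4, we give examples. The proofs are in the Appendix.

## 2 Upper Confidence Limits and their Coverage Probabilities

### 2.1 Noise-Reduction Limit

Let $e_k$ be the $k$th elementary symmetric polynomial, and let $M_k(t_1,\dots,t_d)=e_k(t_1,\dots,t_d)/\binom dk$. For $k=1,\dots,n-2$, we define
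$$\hat\kappa_k=m\,M_k(\hat\lambda_2,\dots,\hat\lambda_m)^{1/k},\qquad U_k=\frac{m\tilde\lambda_1}{a\hat\kappa_k+m\tilde\lambda_1}.$$
The estimator $\tilde\lambda_1$ is not modified. The order $k=1$ gives the upper end of (1.1), and the order $k=n-2$ uses the geometric mean. By Maclaurin's inequality, $U_k$ is nondecreasing in $k$.

Put $k_\alpha=aG'(a)/\alpha$. From $(xG'(x))'=(m-x)G'(x)/2$, we have that
$$\frac{m-a}{2}<k_\alpha=\frac{m-E(\chi^2_m\mid\chi^2_m\le a)}{2}<\frac m2\le n-2.\tag{2.1}$$
Our main result is the following.

**Theorem 2.1.** *Assume (N) and $k_\alpha\le k\le n-2$. For every $p$ and $\Sigma$, it holds that*
$$P(\rho\le U_k)\ge1-\alpha.$$
*In particular, the geometric mean gives a valid limit for every $\alpha$.*

The guarantee has no asymptotic cost under the conditions of [S].

**Corollary 2.1.** *Assume (N). Under (A-i), (A-ii) and (K), it holds for each $k$ that as $p\to\infty$*
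$$\frac{\hat\kappa_k}{\kappa}=1+o_p(1),\qquad\frac{U_k}{U_1}=1+o_p(1),\qquad P(\rho\le U_k)\to1-\alpha.$$

**Remark 2.1.** These two properties cannot be obtained by substituting a lower confidence limit for $\kappa$. Suppose that a statistic $K$ satisfies $P(K\le\kappa)\ge1-\alpha$ throughout (N), and that $K/\kappa\to c>0$ in probability along a Gaussian sequence. Retain the noise of each observation independently with probability $q<\min(c,1)$, and delete it otherwise. The noise variance becomes $q\kappa$, while the data are unchanged with probability $q^n$. Hence $q^n\le\alpha$, so that $c\le\alpha^{1/n}$. For $n=10$ and $\alpha=0.025$, this is a loss of more than 30%. The limit for $\rho$ avoids this loss entirely.

**Remark 2.2.** For finite $p$, the statistics $\tilde\lambda_1$ and $\hat\kappa_k$ are dependent. The main step of the proof shows that a least favourable case for their *joint* distribution is that of an infinitely strong first component. In that case they become independent, and the $k$th power of the noise statistic has expectation at most $\kappa^k$ for every noise distribution. Note that $U_k=1$ if $S_D$ has rank at most $k$, so the limit is intended for high-dimensional data.

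Next, we show that the order cannot be reduced much.

**Theorem 2.2.** *Let $k<(m-a)/2$. There is a sequence of distributions satisfying (N), (A-i) and (A-ii), with uniformly bounded fourth moments of the scores, such that*
$$\lim_{p\to\infty}P(\rho\le U_k)<1-\alpha.$$
*Consequently, $U_k$ is valid throughout (N) for all $\alpha\in(0,1)$ if and only if $k\ge(n-1)/2$.*

In particular, the original limit $U_1$ is not valid throughout (N) when $a<n-3$. The next result shows that the independence in (N) cannot be dropped, whatever method is used.

**Proposition 2.1.** *Let $U$ be a sequence of statistics such that $U/U_1=1+o_p(1)$ for $N_p(0,\mathrm{diag}(p^{2/3},1,\dots,1))$ data. There is a sequence of distributions with $z_{1j}\sim N(0,1)$ and uniformly bounded fourth moments of the scores, satisfying (A-i) and (K), such that*
$$\limsup_{p\to\infty}P(\rho\le U)<1-\alpha.$$

### 2.2 Cross-Data-Matrix Limit

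When (A-ii) fails, $U_k$ remains valid but can be much larger than $\rho$. We now give a limit for that situation.

Divide $X$, independently of the data, into $X_1$ and $X_2$ with $n_1\ge3$ and $n_2\ge2$ columns. Put $m_i=n_i-1$. The CDM estimator $\acute\lambda_1$ is the largest singular value of
$$(m_1m_2)^{-1/2}(X_1-\overline X_1)^T(X_2-\overline X_2).$$
Let $\acute G$ be the distribution function of $(\chi^2_{m_1}\chi^2_{m_2})^{1/2}$, where the factors are independent. Let $\acute G(\acute a)=\alpha$ and $\acute k_\alpha=\acute a\acute G'(\acute a)/\alpha$. Let $\acute\kappa_k$ be the statistic $\hat\kappa_k$ computed from $X_1$ alone. We define
$$\acute U_k=\frac{\sqrt{m_1m_2}\,\acute\lambda_1}{\acute a\acute\kappa_k+\sqrt{m_1m_2}\,\acute\lambda_1}\qquad(k=1,\dots,n_1-2).$$

**Theorem 2.3.** *Assume (N) and $\acute k_\alpha\le k\le n_1-2$. For every $p$ and $\Sigma$, it holds that*
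$$P(\rho\le\acute U_k)\ge1-\alpha.$$
*If $n_1>n_2$, one may take $k=n_2-1$ for every $\alpha$.*

**Corollary 2.2.** *Assume (N), (A-i) and (K). If $\kappa/R_1=O_p(1)$, then $\acute U_k/\rho=O_p(1)$ as $p\to\infty$. Under (A-ii), it also holds that $P(\rho\le\acute U_k)\to1-\alpha$.*

## 3 Application to Two-Sided Intervals

The inequality $\rho\ge1/p$ always holds. Under (N), the data cannot improve on it. The proof uses the contamination argument of Bahadur and Savage (1956).

**Theorem 3.1.** *Fix $p$. Suppose that a statistic $L$ satisfies $P(L\le\rho)\ge1-\beta$ for every distribution satisfying (N). Then $P(L>1/p)\le\beta$ for every such distribution.*

For Gaussian data, the spread of the trailing eigenvalues tells us how much to lower $L_1$. For $C>0$, we define
$$D=m(\hat\lambda_2-\hat\lambda_m),\qquad T_C=\max(m\tilde\lambda_1-CD,0),\qquad L(C)=\frac{T_C}{b(\hat\kappa+CD)+T_C}.$$

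**Theorem 3.2.** *Let $k_\alpha\le k\le n-2$. There is a constant $C$, depending only on $n$ and $\beta$, such that for Gaussian data with any $p$ and $\Sigma$*
$$P\big(\rho\in[L(C),U_k]\big)\ge1-\alpha-\beta.$$
*For Gaussian data satisfying (A-i) and (K), both $L(C)/L_1$ and $U_k/U_1$ tend to one in probability as $p\to\infty$.*

**Remark 3.1.** The constant $C$ comes from a compactness argument, and we do not give its value. Thus Theorem 3.2 is an existence result, whereas the limits in Section 2 are explicit.

## 4 Examples

### 4.1 Choice of the Order

Theorems 2.1 and 2.2 often determine the smallest valid order. Table 1 evaluates the two thresholds for the upper end of an equal-tailed 95% interval.

**Table 1.** The smallest $k$ for which $U_k$ is valid throughout (N) at $\alpha=0.025$.

| $n$ | $a$ | $(m-a)/2$ | $k_\alpha$ | smallest $k$ |
|---|---|---|---|---|
| 5 | 0.484 | 1.76 | 1.84 | 2 |
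| 10 | 2.700 | 3.15 | 3.44 | 4 |
| 15 | 5.629 | 4.19 | 4.66 | 5 |
| 20 | 8.907 | 5.05 | 5.67 | 6 |
| 40 | 23.654 | 7.67 | 8.79 | 8 or 9 |

### 4.2 Multivariate $t$ Noise

We take the non-Gaussian models of Section 4.1 in [S]. There $n=10$, $\Sigma=\mathrm{diag}(p^{2/3},p^{1/3},1,\dots,1)$ and (N) holds. The noise scores are $z_{sj}=\xi_j^{1/2}g_{sj}$, with independent $g_{sj}\sim N(0,1)$ and $\xi_j\sim(\nu-2)/\chi^2_\nu$, where $\nu=5$ or $15$.

The matrix $mS_D/\kappa$ converges in probability to the compression of $\mathrm{diag}(\xi_1,\dots,\xi_n)$ to $1_n^\perp$. This compression is almost surely not scalar, so $L_1$ and $U_k$ have positive random limits. Since $\rho\sim p^{-1/3}$, the coverage probability of (1.1) tends to zero.

In contrast, take $(n_1,n_2)=(6,4)$. Then $\acute U_3$ is valid for every $p$ and $\alpha$ by Theorem 2.3. Since $R_1/\kappa\to\xi_1>0$ in probability, Corollary 2.2 gives $\acute U_3=O_p(p^{-1/3})$.

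## A Appendix

Let $Q$ be an $n\times m$ matrix whose columns form an orthonormal basis of $1_n^\perp$. Let $z_s=(z_{s1},\dots,z_{sn})^T$. The numbers $\ell_j=m\hat\lambda_j$ are the eigenvalues of
$$mQ^TS_DQ=\lambda_1yy^T+B,\qquad y=Q^Tz_1,\qquad B=\sum_{s\ge2}\lambda_sQ^Tz_sz_s^TQ .$$
Put $r=\|y\|^2$ and $\theta=y/\|y\|$. Under (N), the variables $r$, $\theta$ and $B$ are independent, $r\sim\chi^2_m$, and $\theta$ is uniform on the unit sphere. Write
$$T=m\tilde\lambda_1=\ell_1-\frac1{m-1}\sum_{j\ge2}\ell_j.$$
If $\kappa=0$, then $\rho$ and all our limits equal one. We therefore assume $\kappa>0$ when proving coverage. Then
$$\rho>U_k\iff T/\lambda_1<a\hat\kappa_k/\kappa.\tag{A.1}$$

For a unit vector $\omega$, let $V(B,\omega)$ be $M_k$ evaluated at the eigenvalues of the compression of $B$ to $\omega^\perp$. Suppose that $B=\mathrm{diag}(b_1,\dots,b_m)$ with $b_1\ge\dots\ge b_m\ge0$. The compression has characteristic polynomial $\sum_i\omega_i^2\prod_{l\ne i}(x-b_l)$. Therefore
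$$V(B,\omega)=\sum_i\gamma_i\omega_i^2,\qquad\gamma_i=M_k(b_l:l\ne i),\qquad\gamma_1\le\dots\le\gamma_m.\tag{A.2}$$

We also use a standard perturbation fact.

**(F)** As $t\to\infty$, the $m-1$ smallest eigenvalues of $A+t\omega\omega^T$ converge to those of the compression of $A$ to $\omega^\perp$, uniformly over bounded symmetric $A$ and unit $\omega$.

The first lemma is the main step. Changing variables through the secular equation is a familiar device for rank-one perturbations; see Forrester and Rains (2005).

**Lemma A.1.** *Let $B$ be a fixed positive semidefinite matrix, $y\sim N_m(0,I_m)$ and $\lambda_1=1$. For $1\le k\le m-1$ and $u>0$, it holds that*
$$P\{T<uM_k(\ell_2,\dots,\ell_m)^{1/k}\}\le P\{r<uV(B,\theta)^{1/k}\}.$$

*Proof.* We may take $B$ diagonal as in (A.2). Let $F(t,v)$ be smooth on $[0,\infty)\times[\gamma_1,\gamma_m]$ and vanish for large $t$, with partial derivatives $F_t\le0$ and $F_v\ge0$. We prove that
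$$EF\big(T,M_k(\ell_2,\dots,\ell_m)\big)\le EF\big(r,V(B,\theta)\big).\tag{A.3}$$
The lemma then follows by taking $F(t,v)=\varphi(u^kv-t^k)$, where smooth nondecreasing functions $\varphi\ge0$ increase to the indicator of $(0,\infty)$.

*Step 1: an interpolation.* For $\tau\in[b_m,b_1]$, let $B_\tau$ be diagonal with entries $b_l(\tau)=\min(b_l,\tau)$. Almost surely no coordinate of $y$ vanishes. The largest eigenvalue $\ell$ of $B_\tau+yy^T$ is then the unique root in $(\tau,\infty)$ of
$$\sum_l\frac{y_l^2}{\ell-b_l(\tau)}=1.\tag{A.4}$$
Put
$$c=\ell-\tau,\quad c_l=\ell-b_l(\tau)\ge c,\quad\omega_l=\frac{y_l}{\sqrt{c_l}},\quad w_l=\omega_l^2,\quad H=\sum_l\frac{w_l}{c_l}.$$
By (A.4), $\omega$ is a unit vector. Moreover,
$$\det(xI-B_\tau-yy^T)=\prod_l\{x-b_l(\tau)\}\Big(1-\sum_i\frac{w_ic_i}{x-b_i(\tau)}\Big)=(x-\ell)\sum_iw_i\prod_{l\ne i}\{x-b_l(\tau)\}.$$
Thus the remaining eigenvalues are exactly those of the compression of $B_\tau$ to $\omega^\perp$. Define
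$$T_\tau=\frac{m\ell-\mathrm{tr}(B_\tau)-\|y\|^2}{m-1}=\frac{\sum_l(1-w_l)c_l}{m-1}\ge c,\qquad v_\tau=\sum_l\gamma_lw_l.$$
Here the $\gamma_l$ belong to the original matrix $B$ and do not depend on $\tau$.

The function $g(\tau)=EF(T_\tau,v_\tau)$ is continuous by bounded convergence. The left and right sides of (A.3) are $g(b_1)$ and $g(b_m)$. It suffices to show that $g'(\tau)\le0$ for $\tau\notin\{b_1,\dots,b_m\}$.

*Step 2: the derivative.* Let $I=\{i:b_i>\tau\}$ and $J=\{j:b_j<\tau\}$, so that $c_i=c$ for $i\in I$. A dot denotes differentiation in $\tau$ with $y$ fixed. From (A.4), we have that
$$\dot\ell=\sum_{i\in I}\frac{w_i}{cH},\qquad\dot w_i=\frac{w_i(1-\dot\ell)}c\ \ (i\in I),\qquad\dot w_j=-\frac{w_j\dot\ell}{c_j}\ \ (j\in J).$$
Since $1-\dot\ell=\sum_{j\in J}w_j/(c_jH)$, it follows that
$$H\dot T_\tau=\frac1{m-1}\sum_{i\in I,\,j\in J}\Big(\frac{w_i}c-\frac{w_j}{c_j}\Big),\qquad H\dot v_\tau=-\sum_{i\in I,\,j\in J}(\gamma_j-\gamma_i)\frac{w_iw_j}{cc_j}.$$
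We have $w_l/(c_lH)\le1$ and $c_j\ge\tau-b_j$. Hence $\dot T_\tau$ and $\dot v_\tau$ are bounded uniformly in $y$, locally in $\tau$. We may therefore differentiate under the expectation.

Now fix $\tau$ and use the coordinates $(c,\omega)\in(0,\infty)\times S^{m-1}$, with $y_l=\sqrt{c_l}\,\omega_l$. By (A.4), this map is a bijection outside null sets. After removing the factor $\mathrm{diag}(\sqrt{c_l})$, its derivative in $c$ is $(\omega_l/(2c_l))_l$, whose component normal to the sphere is $H/2$. The Jacobian is therefore $\frac12H\prod_lc_l^{1/2}$. The distribution of $y$ becomes $Hf\,dc\,d\omega$, where
$$f=\tfrac12(2\pi)^{-m/2}\Big(\prod_lc_l^{1/2}\Big)\exp\Big(-\tfrac12\sum_lw_lc_l\Big).$$
Thus $g'(\tau)=\sum_{i\in I,j\in J}K_{ij}$, where, with $\Gamma=\gamma_j-\gamma_i\ge0$,
$$K_{ij}=\iint f\Big\{\frac{F_t}{m-1}\Big(\frac{w_i}c-\frac{w_j}{c_j}\Big)-\Gamma\frac{w_iw_j}{cc_j}F_v\Big\}\,dc\,d\omega.\tag{A.5}$$

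*Step 3: integration by parts.* Fix $i\in I$ and $j\in J$. Put $\delta=c_j-c=\tau-b_j>0$. Let $\partial_\phi=\omega_j\partial_{\omega_i}-\omega_i\partial_{\omega_j}$, which generates rotations in the $(i,j)$ plane. Put
$$\Phi=F(T_\tau,v_\tau),\qquad\psi=\frac{f\omega_i\omega_j}{c_j},\qquad\eta=\frac1{m-1}\Big(\sum_{l\ne j}\frac1{c_l}-\frac1{c_j}-1\Big).$$
Since $c_l\ge c$, we have $\eta\le1/c$. Direct differentiation gives
$$\partial_c\Phi=F_t,\qquad\partial_\phi\Phi=2\omega_i\omega_j\Big(\frac{\delta F_t}{m-1}-\Gamma F_v\Big),$$
$$\partial_c\psi=\frac{m-1}2\eta\psi,\qquad\partial_\phi\psi=\frac f{c_j}(w_j-w_i+\delta w_iw_j).$$
Consider the identity
$$\partial_\phi\psi\,\partial_c\Phi-\partial_c\psi\,\partial_\phi\Phi=\partial_\phi(\psi\,\partial_c\Phi)-\partial_c(\psi\,\partial_\phi\Phi).$$
All its terms are $O(c^{-1/2})$ near $c=0$ and vanish for large $c$, so they are integrable. The first term on the right integrates to zero by rotation invariance of $d\omega$. The second does so because $\psi=O(c^{1/2})$ as $c\to0$. Hence
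$$0=\iint\frac f{c_j}\Big[\frac{w_j-w_i+\delta w_iw_j(1-\eta)}{m-1}F_t+\Gamma\eta w_iw_jF_v\Big]dc\,d\omega.$$
Adding this to (A.5) and using $1/c-1/c_j=\delta/(cc_j)$, we obtain
$$K_{ij}=\iint\frac{fw_i}{c_j}\Big[\frac\delta{m-1}\Big(\frac1c-w_j\eta+w_j\Big)F_t-\Gamma w_j\Big(\frac1c-\eta\Big)F_v\Big]dc\,d\omega.$$
Both expressions in round brackets are nonnegative, because $\eta\le1/c$ and $0\le w_j\le1$. Therefore $K_{ij}\le0$, which proves (A.3). $\square$

The next lemma rests on the classical formula for the expected generalized variance; see van der Vaart (1965).

**Lemma A.2.** *Let $\theta$ be uniform on the unit sphere and independent of $B$. For every noise distribution with finite variances, it holds that*
$$EV(B,\theta)=k!\,e_k(\lambda_2,\dots,\lambda_p)\le\kappa^k.$$

*Proof.* By (A.2), $E(V\mid B)=m^{-1}\sum_i\gamma_i=e_k(b_1,\dots,b_m)/\binom mk$. For a $k$-element set $S\subset\{2,\dots,p\}$, let $Z_S$ have rows $z_s^T$, $s\in S$. The Cauchy–Binet formula gives
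$$e_k(b_1,\dots,b_m)=\sum_S\Big(\prod_{s\in S}\lambda_s\Big)\det(Z_SQQ^TZ_S^T).$$
Let $\zeta_j=(1,(z_{sj})_{s\in S})^T$. By a Schur complement, the last determinant equals $n^{-1}\det(\sum_j\zeta_j\zeta_j^T)$.

The $\zeta_j$ are independent and $E(\zeta_j\zeta_j^T)=I_{k+1}$. Expansion over permutations gives $E\det[\zeta_1,\dots,\zeta_{k+1}]^2=(k+1)!$. A second use of Cauchy–Binet yields
$$E\det(Z_SQQ^TZ_S^T)=\frac1n\binom n{k+1}(k+1)!=k!\binom mk.$$
This proves the equality. The inequality follows by expanding $(\sum_{s\ge2}\lambda_s)^k$. $\square$

The last lemma is a form of weighting a $p$-value by an independent $e$-value; see Ignatiadis et al. (2024). Vovk and Wang (2021) used elementary symmetric means to merge independent $e$-values.

**Lemma A.3.** *Let $Y\ge0$ and $E(Y)\le1$. If $k\ge k_\alpha$, then $EG(aY^{1/k})\le\alpha$. The same holds with $\acute G$, $\acute a$ and $\acute k_\alpha$.*

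*Proof.* The logarithm of a $\chi^2$ variable has a log-concave density. Convolutions and distribution functions of log-concave densities are log-concave (Prékopa, 1973). Hence $\log G(e^t)$ and $\log\acute G(e^t)$ are concave in $t$. The tangent at $t=\log a$ gives $G(ax)\le\alpha x^{k_\alpha}$ for $x\ge0$. By Jensen's inequality,
$$EG(aY^{1/k})\le\alpha E(Y^{k_\alpha/k})\le\alpha.$$
The argument for $\acute G$ is identical. $\square$

*Proof of Theorem 2.1.* Rescale so that $\lambda_1=1$. Apply Lemma A.1 conditionally on $B$, with $u=a/\kappa$. From (A.1) and the independence of $r$ and $(B,\theta)$, we have that
$$P(\rho>U_k)\le EG\big(a\{V(B,\theta)/\kappa^k\}^{1/k}\big).$$
This is at most $\alpha$ by Lemmas A.2 and A.3. The last assertion follows from (2.1). $\square$

*Proof of Corollary 2.1.* The entries of $\sum_{s\ge2}\lambda_sz_sz_s^T-\kappa I_n$ have mean zero. Their variances are $\mathrm{Var}(R_1)$ on the diagonal and $\sigma^2$ off it. Thus $\|B-\kappa I_m\|=o_p(\lambda_1)$. Weyl's inequality and (K) give $T/\lambda_1=r+o_p(1)$ and $\ell_j/\kappa=1+o_p(1)$ for $j\ge2$. With (A.1), all the assertions follow. $\square$

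*Proof of Theorem 2.2.* Take $\lambda_1=p^2$ and $\lambda_2=\dots=\lambda_p=1$. For $s\ge2$, let $z_{sj}=\xi_j^{1/2}g_{sj}$. Here $z_{1j}$ and $g_{sj}$ are standard normal, $\xi_j=1\pm\varepsilon$ with equal probabilities, and all these variables are independent. The stated conditions hold because $\sigma^2=p-1$ and $\mathrm{Var}(R_1)=O(p^2)$.

As $p\to\infty$, we have $\lambda_1/\kappa\to\infty$ and $B/\kappa\to B_0=Q^T\mathrm{diag}(\xi_j)Q$ almost surely. By Weyl's inequality and (F),
$$T/\lambda_1\to r,\qquad(\hat\kappa_k/\kappa)^k\to Y=V(B_0,\theta).$$
Hence $P(\rho>U_k)\to EG(aY^{1/k})$.

By Cauchy–Binet, $E(Y\mid\xi)$ is affine in each $\xi_j$. It equals one when all $\xi_j=1$, so $E(Y)=1$. Also, $Y$ lies in $[(1-\varepsilon)^k,(1+\varepsilon)^k]$ and takes each endpoint with positive probability.

The derivative of $v\mapsto G(av^{1/k})$ is a positive multiple of $v^{m/(2k)-1}\exp(-av^{1/k}/2)$. The logarithmic derivative of this expression at $v=1$ is $(m-a)/(2k)-1>0$. Thus $G(av^{1/k})$ is strictly convex near one. For small $\varepsilon$, Jensen's inequality gives $EG(aY^{1/k})>\alpha$.

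Finally, if $k<m/2$, then $k<(m-a)/2$ for small $\alpha$. If $k\ge m/2$, Theorem 2.1 applies for all $\alpha$ by (2.1). $\square$

*Proof of Proposition 2.1.* In the Gaussian model, $\rho\to0$, and the proof of Corollary 2.1 gives $U/\rho=r/a+o_p(1)$.

Multiply the last $p-1$ coordinates of $x_j$ by the indicator of $|z_{1j}|\le c$, where $q=P(|z_{11}|\le c)>1/2$. The new covariance matrix is $\mathrm{diag}(p^{2/3},q,\dots,q)$, and the stated conditions hold. Its contribution ratio $\rho'$ satisfies $\rho'/\rho\to1/q$.

The two data sets coincide when $\max_j|z_{1j}|\le c$. Let $\bar z_1$ be the mean of the $z_{1j}$, so that $|z_{1j}-\bar z_1|\le\sqrt r$. In the new model, we have that
$$\liminf_{p\to\infty}P(\rho'>U)\ge P\big(r<a/q,\ \max_j|z_{1j}|\le c\big)\ge G(a/q)-P\big(|\bar z_1|>c-\sqrt{2a}\big).$$
As $c\to\infty$, $G(a/q)-\alpha\sim aG'(a)(1-q)$. The last probability is $o(1-q)$, because $\bar z_1\sim N(0,1/n)$. The bound therefore exceeds $\alpha$ for a large fixed $c$. $\square$

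*Proofs of Theorem 2.3 and Corollary 2.2.* Rescale so that $\lambda_1=1$. Apply the reduction at the start of the Appendix to each part. Then $\acute T=\sqrt{m_1m_2}\,\acute\lambda_1$ is the operator norm of $y_1y_2^T+B_{12}$, and $\acute\kappa_k$ is computed from $y_1y_1^T+B_{11}$. The vectors $y_i\sim N_{m_i}(0,I)$ are independent of each other and of $(B_{11},B_{12})$.

Put $\theta_1=y_1/\|y_1\|$. Then
$$\acute T\ge\big\|\,\|y_1\|y_2+B_{12}^T\theta_1\big\|,\qquad\acute\kappa_k^k\le V(B_{11},\theta_1),$$
where the second inequality follows from Cauchy's interlacing theorem. Condition on $y_1$ and the noise. A noncentral $\chi^2$ variable is stochastically larger than the central one, so that
$$P(\rho>\acute U_k)\le P\big\{\|y_1\|\|y_2\|<\acute aV(B_{11},\theta_1)^{1/k}/\kappa\big\}=E\acute G\big(\acute aV(B_{11},\theta_1)^{1/k}/\kappa\big).$$
This is at most $\alpha$ by Lemma A.3 and Lemma A.2, whose proof also applies with $n_1$ in place of $n$.

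The function $P(\|y_2\|\le x)/x^{m_2}$ is nonincreasing, and so is its scale mixture $\acute G(x)/x^{m_2}$. Hence $\acute k_\alpha\le m_2$. If $n_1>n_2$, then $m_2\le n_1-2$. This proves the theorem.

Under (A-i) and (K), the off-diagonal entries of the noise Gram matrix are both $o_p(1)$ and $o_p(\kappa)$. Therefore
$$\acute T=\|y_1\|\|y_2\|+o_p(1),\qquad\acute\kappa_k\ge\lambda_{\min}(B_{11})\ge\min_jR_j-o_p(\kappa).$$
If $\kappa/R_1=O_p(1)$, it follows that $\acute U_k/\rho\le\max\{1,\acute T\kappa/(\acute a\acute\kappa_k)\}=O_p(1)$. Under (A-ii), $\acute\kappa_k/\kappa=1+o_p(1)$ as in Corollary 2.1, which gives the limiting coverage. $\square$

*Proof of Theorem 3.1.* Take any distribution satisfying (N). Add to $x_j$ the independent vector
$$\xi_j\varepsilon^{-1/2}\sum_{s\ge2}\{(1-\varepsilon)(\lambda_1-\lambda_s)\}^{1/2}g_{sj}h_s,$$
where $\xi_j\sim\mathrm{Bernoulli}(\varepsilon)$ and $g_{sj}\sim N(0,1)$ are independent. The new eigenvalues are $\lambda_1-\varepsilon(\lambda_1-\lambda_s)$, and (N) still holds. The new contribution ratio $\rho_\varepsilon$ decreases to $1/p$ as $\varepsilon\downarrow0$. The data are unchanged when all $\xi_j=0$. Hence $(1-\varepsilon)^nP(L>\rho_\varepsilon)\le\beta$ under the original distribution. Let $\varepsilon\downarrow0$. $\square$

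*Proof of Theorem 3.2.* Rescale so that $\lambda_1=1$. Put $A=(B-\kappa I_m)/\sigma$ and $N=\|A\|$. For Gaussian data, $E(N^2)\le E\,\mathrm{tr}(A^2)=m(m+1)$.

Let $\Delta(A,\theta,t)$ be the second largest eigenvalue of $A+t\theta\theta^T$ minus the smallest. Then $D=\sigma d$, where $d=\Delta(A,\theta,r/\sigma)$. Weyl's inequality gives
$$|T-r|\le2\sigma N,\qquad|\hat\kappa-\kappa|\le\sigma N,\qquad D\le2\sigma N.$$
For Gaussian data, (A-i) implies (A-ii). These bounds and Corollary 2.1 therefore prove the asymptotic assertion for each fixed $C$. With $\varepsilon=\sigma(1+b/\kappa)$, the bounds also show that
$$L(C)>\rho\ \Longrightarrow\ r>b+\varepsilon(Cd-2N).\tag{A.6}$$

By Theorem 2.1, it remains to find $C$ such that $P\{L(C)>\rho\}\le\beta$ in every Gaussian model. Suppose that there is none. Then there is a sequence of models, with $C\to\infty$, along which this probability exceeds $\beta$. Passing to a subsequence, we may assume that $\sigma\to\infty$ or that $\sigma\le\sigma_0<\infty$.

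*Case 1: $\sigma\to\infty$.* Since $\lambda_2/\sigma\to0$, Lyapunov's theorem shows that $A$ converges in distribution to a matrix from the Gaussian orthogonal ensemble. Its eigenvalues are almost surely distinct. Since $m\ge3$ and $r/\sigma=o_p(1)$, the variable $d$ has a positive limit in distribution. As $\varepsilon\to\infty$, the probability of the event on the right of (A.6) tends to zero. This is a contradiction.

*Case 2: $\sigma\le\sigma_0$.* Fix $r_0\in(0,b/2)$ and put
$$d_*(A,\theta)=\inf_{t\ge r_0/\sigma_0}\Delta(A,\theta,t).$$
We first show that $Cd_*\to\infty$ in probability along a subsequence. By tightness, we may assume that $A\Rightarrow A_\infty$, with $A_\infty$ independent of $\theta$. The characteristic function of the entry $A_{12}$ is
$$\prod_{s\ge2}(1+u^2\lambda_s^2/\sigma^2)^{-1/2}\le(1+u^2)^{-1/2}.$$
Its limit distribution therefore has no atoms, and $A_\infty$ is almost surely not scalar.

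By (F), $\Delta$ extends continuously to $t=\infty$. Hence $d_*$ is continuous and its infimum is attained at some $t\in(0,\infty]$. If $d_*(A,\theta)=0$, there are a number $c$ and a vector $v$ such that
$$A-cI_m=vv^T-t\theta\theta^T\quad\text{or}\quad A-cI_m=\theta v^T+v\theta^T.$$
In either case, $A-cI_m$ has rank at most $2<m$, and its range contains $\theta$ unless it is zero. For nonscalar $A$, this makes $\theta$ orthogonal to an eigenspace of $A$, which has probability zero. Thus $d_*(A_\infty,\theta)>0$ almost surely, as required.

It follows that $\mathcal E=\{Cd_*\ge2N+1\}$ has probability tending to one. Both $\mathcal E$ and $N$ are functions of $(A,\theta)$, which is independent of $r$. By (A.6), noncoverage always implies $r>b-2\varepsilon N$. On $\mathcal E\cap\{r\ge r_0\}$, it implies $r>b+\varepsilon$.

Put $\varepsilon_1=\min(\varepsilon,1)$. The density $G'$ is bounded, and is bounded away from zero on $[b,b+1]$. With Markov's inequality, this gives
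$$1-G(b+\varepsilon)\le\beta-C_1\varepsilon_1,\qquad1-G(b-2\varepsilon N)\le\beta+C_2\varepsilon_1(1+N),$$
$$P(b-2\varepsilon N<r<r_0)\le G(r_0)P(4\varepsilon N>b)\le C_3G(r_0)\varepsilon_1,$$
where $C_1,C_2,C_3>0$ depend only on $n$ and $\beta$. Therefore
$$P\{L(C)>\rho\}\le\beta+\varepsilon_1\big[-C_1P(\mathcal E)+C_2E\{(1+N)1_{\mathcal E^c}\}+C_3G(r_0)\big].$$
Choose $r_0$ so that $C_3G(r_0)<C_1/2$. The expectation tends to zero by the Cauchy–Schwarz inequality. The expression in square brackets is then eventually negative, which is again a contradiction. $\square$

## References

[S] The source paper, on the NR and bias corrected CDM estimators of the largest eigenvalue for a fixed sample size, with an application to the first contribution ratio.

Anderson, T. W. (1963). Asymptotic theory for principal component analysis. *Ann. Math. Statist.* 34, 122–148.

Anderson, T. W. (1965). Some optimum confidence bounds for roots of determinantal equations. *Ann. Math. Statist.* 36, 468–488.

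Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Forrester, P. J. and Rains, E. M. (2005). Interpretations of some parameter dependent generalizations of classical matrix ensembles. *Probab. Theory Related Fields* 131, 1–61.

Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Statist. Soc. B* 67, 427–444.

Ignatiadis, N., Wang, R. and Ramdas, A. (2024). E-values as unnormalized weights in multiple testing. *Biometrika* 111, 417–439.

Ishii, A., Yata, K. and Aoshima, M. (2016). Asymptotic properties of the first principal component and equality tests of covariance matrices in high-dimension, low-sample-size context. *J. Statist. Plann. Inference* 170, 186–199.

Jung, S. and Marron, J. S. (2009). PCA consistency in high dimension, low sample size context. *Ann. Statist.* 37, 4104–4130.

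Koman, A. (2026). Error propagation in spectral functionals of shrinkage covariance estimators: perturbation bounds and calibrated inference. arXiv:2607.06373.

Nakayama, Y. (2026). Sub-Gaussian HDLSS principal component analysis: high-probability theory and numerical evidence for NRM, CDM, and block noise reduction. arXiv:2611.29058.

Perry, R., Panigrahi, S., Bien, J. and Witten, D. (2024). Inference on the proportion of variance explained in principal component analysis. arXiv:2402.16725.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

van der Vaart, H. R. (1965). A note on Wilks' internal scatter. *Ann. Math. Statist.* 36, 1308–1312.

Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Ann. Statist.* 49, 1736–1754.

Yata, K. and Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. *J. Multivariate Anal.* 101, 2060–2077.

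Yata, K. and Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. *J. Multivariate Anal.* 105, 193–215.
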